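# LONG-RUN POTENTIAL REDUCTIONS IN THE METHOD OF KOJIMA *et al.* FOR NONDEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Roos and Vial estimated the potential reduction guaranteed in one iteration of the method of Kojima et al., with equal and with different primal and dual step sizes. We determine the reduction obtained in the long run on a nondegenerate linear program, when the step sizes minimize the potential and the parameter $\nu>0$ is fixed. With equal step sizes, every nonterminating run approaches a cycle of length two. The duality gap is multiplied alternately by $\kappa/(\kappa+\nu)$ and $(n-\kappa)/(n-\kappa+\nu)$, for some $\kappa\in[1,n-1]$. With different step sizes the same law holds, and the two step sizes become equal in the limit, unless the basic or the nonbasic complementarity products become uniform. If the basis and its complement each have at least two elements, there is an open set of starting points from which different step sizes are asymptotically slower than equal ones, by a factor of order $\sqrt n\ln n$ when $\nu=\sqrt n$.*

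**Keywords:** Interior point method, linear programming, potential reduction, plane search, rate of convergence.

## 1. INTRODUCTION

In [8], Kojima, Mizuno and Yoshise gave a primal-dual method which lowers a potential function by at least 0.2 per iteration. For linear programming, Roos and Vial [11] raised this to 0.267, and obtained a larger constant by separating the primal step size from the dual one. (Their value 0.345 rests on Lemma 7 of [11], which fails at the point $(1,0)$; their argument does give $1-\ln2\approx0.307$.) These are guarantees for a single step. We ask what the best step sizes yield when they are used at every iteration. Do the best primal and dual step sizes remain different, and does the freedom to separate them pay in the long run?

We consider the problems

$$(P)\quad\min\,(c^Tx: Ax=b,\ x\ge0),\qquad (D)\quad\max\,(b^Ty: A^Ty+s=c,\ s\ge0),$$

where $A$ is $m\times n$ of rank $m$ and $1\le m<n$. We assume that they are *nondegenerate*: there is an optimal basis $B$, with complement $N$, whose solution satisfies $x_B^*>0$ and $s_N^*>0$. For a fixed $\nu>0$ the potential is

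$$f(x,s)=(n+\nu)\ln x^Ts-\sum_{i=1}^n\ln x_is_i .$$

At a strictly feasible pair the directions of [8], [11] are, up to a common positive factor, given by

$$A\Delta x=0,\quad \Delta s\in\mathcal R(A^T),\quad S\Delta x+X\Delta s=te-Xs,\qquad t=\frac{x^Ts}{n+\nu}.\tag{1}$$

The *plane search* minimizes $f(x+\alpha_x\Delta x,s+\alpha_s\Delta s)$ over all real $\alpha_x,\alpha_s$ which keep the pair strictly feasible. The *line search* does the same subject to $\alpha_x=\alpha_s$. If the plane or line contains $(x^*,s^*)$, the run *terminates*. We say that an index set $J$ *flattens* in a run if $x_is_i/(x_js_j)\to1$ for all $i,j\in J$.

We show in Theorem 1 that every nonterminating run of the line search tends to a cycle of length two. Its mean potential reduction per iteration tends to

$$\delta(\kappa)=\frac\nu2\ln\left[\Big(1+\frac\nu\kappa\Big)\Big(1+\frac\nu{n-\kappa}\Big)\right]\tag{2}$$

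for some $\kappa\in[1,n-1]$. So the convergence is never superlinear. The limiting reduction is at least $\nu\ln(1+2\nu/n)$, which for large $n$ is about 2 if $\nu=\sqrt n$ and about 4 if $\nu=\sqrt{2n-1}$. The same holds for nonterminating runs of the plane search in which neither $B$ nor $N$ flattens, and then $\alpha_x-\alpha_s\to0$.

For $2\le m\le n-2$ we show further that the excluded runs are rare near the optimum, and that the plane search can be much worse than the line search. On every such problem there is an open set of starting points from which the line search nearly attains the largest value $\delta(1)$, while the plane search attains only about $\delta(\lfloor n/2\rfloor)$ (Theorem 2). For $\nu=\sqrt n$ and large $n$ these values are about $\frac14\sqrt n\ln n$ and 2. All these statements concern the limit of many iterations on a fixed problem.

The model for Theorem 1 is the theorem of Akaike [1] and Forsythe [7] on the zigzag of steepest descent for a convex quadratic function; see [5] for restarted conjugate gradients. These results do not apply here, since $f$ has no minimizer, the metric changes, and the limiting problem is not quadratic. For other potential reduction methods, worst-case single steps were found in [2] and slow instances in [3]. For the direction (1), Tütüncü [12] described the continuous trajectories, and Zhang, Tapia and Dennis [13] obtained superlinear convergence by letting the centering parameter tend to zero. We know of no earlier determination of the rate under exact searches.

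The passage to a limiting map at a vertex is an idea found in [9] and [4]. Our treatment of the plane search was suggested by the theory of planar competitive maps [10], and it uses trapping regions as in [6].

**Notation.** The vector of ones, in any dimension, is $e$, and $X,S$ are the diagonal matrices of $x,s$. Products and quotients of vectors are taken entrywise. We write $\langle z\rangle$ for the average of the entries of $z$, and $z_J$ for the subvector with indices in $J$. Finally, $n_J=|J|$ and $\sigma=n/(n+\nu)$.

## 2. SEARCH DIRECTIONS NEAR THE OPTIMUM

Let us introduce the coordinates

$$w_i=x_i^*s_i\quad(i\in B),\qquad w_i=s_i^*x_i\quad(i\in N).$$

They map the affine hull of the feasible pairs bijectively onto $\mathbb R^n$, with $(x^*,s^*)$ going to 0. Near 0, strict feasibility means $w>0$. Since $(x-x^*)^T(s-s^*)=0$, we have $x^Ts=e^Tw$. Moreover $Xs-w$ is a homogeneous quadratic function of $w$, and

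$$f=(n+\nu)\ln e^Tw-\sum_i\ln w_i+\psi(w),\tag{3}$$

with $\psi$ smooth near 0 and $\psi(0)=0$.

The feasible pairs with gap below a given bound form a compact set, and $f\ge\nu\ln x^Ts+n\ln n$. Hence a search which does not terminate has a minimizer. If it has several, any of them may be taken.

LEMMA 1: *In a nonterminating run, $t\to0$.*

*Proof:* Put $\zeta=Xs/t$, and let $G>0$ be given by $G^2=(\min_i\zeta_i)\sum_i(\zeta_i-1)^2/\zeta_i$. The estimate in Section 3 of [11], which is valid for all $\nu>0$, gives for each $\tau\in(0,1)$ a common step size with

$$\Delta f\le-G\tau+\frac{\tau^2}{2(1-\tau)}.$$

If $\min\zeta_i\le\frac12$, then $G^2\ge\frac14$. Otherwise $G^2\ge\nu^2/(2(n+\nu))$ by the Cauchy–Schwarz inequality. So each search lowers $f$ by a fixed positive amount. $\square$

A primal step changes only $w_N$, and a dual step only $w_B$. This lets us treat both searches together. The plane search has the two *blocks* $B$ and $N$, with step sizes $\alpha_B=\alpha_s$ and $\alpha_N=\alpha_x$. The line search has the single block $\{1,\dots,n\}$.

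Let $\Delta w$ be the direction (1) in the new coordinates, and mark the next iterate by $+$. We put

$$z=w/t,\qquad d=-\Delta w/t,\qquad r=t^+/t,\qquad h^+=e-(z^+)^{-1}.$$

Thus $e^Tz=n+\nu$, and $r$ is the ratio of successive duality gaps.

LEMMA 2: *For small $t$, every block $J$ and arbitrary step sizes,*

$$d=z-e+O(t),\qquad w_J^+/t=e+(1-\alpha_J)d_J+O(t).\tag{4}$$

*If the step sizes come from a search which does not terminate, then $r\le\sigma+O(t)$, $z^+\ge c_0e$, and*

$$d_J^Th_J^+=O(t)\,\|d_J\|,\tag{5}$$

$$(1-r)\sum_{i\in J}(z_i^+-1)=\sum_{i\in J}\frac{(z_i^+-1)^2}{z_i^+}+O(t).\tag{6}$$

*The constant $c_0>0$ and the implied constants depend only on the problem and on $\nu$.*

*Proof:* Equation (1) reads $(I+O(t))\Delta w=te-w+O(t^2)$, which gives (4). Unit step sizes lead to the point $te+O(t^2)$, where $f=\nu\ln(nt)+n\ln n+O(t)$. The search does at least as well, so the lower bound on $f$ gives $r\le\sigma+O(t)$.

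By (3), $t^+\nabla f(w^+)=h^+ +O(t)$, and stationarity with respect to $\alpha_J$ gives (5). By (4), the vector $(1-\alpha_J)d_J=rz_J^+-e+O(t)$ is bounded. Multiplying (5) by $1-\alpha_J$, we get

$$(rz_J^+-e+O(t))^Th_J^+=O(t).$$

It follows that $\sum_{i\in J}(1+O(t))/z_i^+$ is bounded, so $z^+\ge c_0e$. Therefore $(rz_J^+-e)^Th_J^+=O(t)$, and this is (6) rearranged. $\square$

## 3. THE LIMITING STEP

We now study (4) and (5) without their error terms, starting with one block. A *shape* is a vector $\xi$ with $\langle\xi\rangle=0$ and $\langle\xi^2\rangle=1$. On the interval $U=\{u:e-u\xi>0\}$ we define

$$Q(u)=\Big\langle\frac{\xi^2}{e-u\xi}\Big\rangle^{-1},\qquad \varphi(u)=\Big\langle\frac{\xi}{e-u\xi}\Big\rangle=\frac u{Q(u)},\qquad K(u)=Q(u)+u^2 .$$

Then $\varphi'>0$, and $\varphi\to\infty$ at the right end of $U$. The entries of $e-u\xi$ lie in $(0,n)$, so $|u|\le n$ and $Q(u)\le n$. As $u\to0$, $Q(u)\to1$ uniformly in $\xi$. Also $\langle(e-u\xi)^{-1}\rangle=1+u^2/Q(u)$, and hence, for all $p,q$,

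$$\Big\langle\frac{(e+p\xi)(e-q\xi)}{e-u\xi}\Big\rangle=\frac{Q(u)-(p+u)(q-u)}{Q(u)}.\tag{7}$$

LEMMA 3: *$K$ is either affine or strictly concave on $U$.*

*Proof:* Let $\Gamma$ be the Gram matrix of $e,\xi$ for the average weighted by $(e-u\xi)^{-1}$. Then $\Gamma_{11}=1+u^2/Q$, $\Gamma_{12}=u/Q$ and $\Gamma_{22}=1/Q$. So

$$\min\{\langle(e-u\xi)g^2\rangle:\ \langle g\rangle=0,\ \langle\xi g\rangle=1\}=(\Gamma^{-1})_{22}=K(u).$$

As a minimum of affine functions, $K$ is concave. Being rational, it is affine on a subinterval only if it is affine on $U$. $\square$

A *block step* is a tuple $(p,q,u,\mu,r)$ of positive numbers with $u\in U$ and

$$Q(u)=(p+u)(q-u),\qquad \mu=\frac u{q-u},\qquad \frac1r=(1+\mu)\Big(1+\frac up\Big).\tag{8}$$

We call $p$ the old *slope* and $q$ the new one. The next lemma explains this definition.

LEMMA 4: *Let $p>0$, $0<r<1$, $\lambda\in\mathbb R$ and $z>0$ satisfy*

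$$rz=e+\lambda(e+p\xi),\qquad (e+p\xi)^T(e-z^{-1})=0.$$

*Then $z=e+\mu(e-q\xi)$ for a block step $(p,q,u,\mu,r)$.*

*Proof:* The first equation shows that $z\ne e$. Since $(rz-e)^T(e-z^{-1})=0$, identity (6) holds for $z$ without error term. Hence $\mu=\langle z\rangle-1>0$, and we may write

$$z=e+\mu(e-q\xi)=(1+\mu)(e-u\xi),\qquad u=\frac{\mu q}{1+\mu}\in U.$$

Comparing coefficients gives $r(1+\mu)=1+\lambda$ and $-r(1+\mu)u=\lambda p$. This yields the last equation of (8), and $p+u>0$. The first equation of (8) follows from (7). Thus $q-u=q/(1+\mu)$ is positive, so $q,u>0$ and $\mu=u/(q-u)$. $\square$

We shall use the following consequences of (8):

$$\mu=(p+u)\varphi(u),\qquad q=u\Big(1+\frac1\mu\Big),\qquad \frac{\mu r}{1-r}=\frac p{p+q},\tag{9}$$

$$pq=\frac{r\,Q(u)}{(1-u/q)^2}=\frac{Q(u)}{r\,(1+u/p)^2},\tag{10}$$

$$\frac{K(u)}{uq}=1+\frac1{1/r-1-\mu}.\tag{11}$$

The last denominator equals $\mu q/p$ and is positive.

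LEMMA 5: *There is $\Lambda_0=\Lambda_0(n,\nu)$ such that, for $\Lambda\ge\Lambda_0$, every block step with $r\le\sigma$ and $1/\Lambda\le p\le\Lambda$ has $1/\Lambda<q<\Lambda$.*

*Proof:* Suppose there are counterexamples with $\Lambda\to\infty$. If $q\ge\Lambda$ along a subsequence, then $pq\ge1$ and $p+u=Q(u)/(q-u)\to0$. So $u\to0$, and (10) gives $\limsup pq\le\sigma<1$, a contradiction.

If $q\le1/\Lambda$ along a subsequence, then $pq\le1$, $u<q\to0$ and $p+u\to\infty$. Now (10) gives $\liminf pq\ge1/\sigma>1$, again a contradiction. $\square$

LEMMA 6: *If two block steps with the same shape satisfy $\tilde\mu>\mu$ and $\tilde r>r$, then $\tilde p>p$ and $\tilde q<q$.*

*Proof:* By (8), $\tilde u/\tilde p<u/p$. If $\tilde p\le p$, then $\tilde u<u$, and (9) gives $\tilde\mu<\mu$, which is false.

If $\tilde q\ge q$, then $\tilde u>u$ by (9). Since $K$ is concave and $K(0)=1$, the function $K(u)/u$ decreases for $u>0$. So the left side of (11) is smaller for the tilded step, whereas the right side is larger. This is impossible. $\square$

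Now give each block $J$ a shape $\xi_J$ and a slope $p_J>0$. A *limiting step* consists of block steps $(p_J,q_J,u_J,\mu_J,r)$ with a common $r$ and

$$\sum_Jn_J\mu_J=\nu.\tag{12}$$

LEMMA 7: *The limiting step exists, is unique, and has $r<\sigma$. It is analytic in the slopes, and jointly continuous in slopes and shapes. Moreover $\partial r/\partial p_J>0$, and $q_J$ is strictly decreasing in $p_J$.*

*Proof:* Fix a block and $p$. As $u$ runs through the positive part of $U$, (8) and (9) show that $\mu$ increases from 0 to $\infty$ and $r$ decreases from 1 to 0. So $\mu$ is a function of $(p,r)$, and (12) has exactly one solution $r$.

This function is defined by

$$\mu=p(1+\omega)\varphi(\omega p),\qquad \omega=\frac1{r(1+\mu)}-1>0.$$

The right side has a positive partial derivative in $p$, and negative ones in $r$ and $\mu$. The implicit function theorem gives $\partial\mu/\partial p>0>\partial\mu/\partial r$. Applied again to (12), it gives the asserted regularity and $\partial r/\partial p_J>0$. Since $1/r>1+\mu_J$ for all $J$, (12) gives $r<\sigma$.

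With one block $\mu=\nu/n$, so by (9) both $u$ and $q$ decrease as $p$ increases. With two blocks, raising $p_J$ raises $r$. This lowers $\mu$ in the other block and therefore raises $\mu_J$. By Lemma 6, $q_J$ decreases. $\square$

## 4. CONVERGENCE TO A CYCLE

Let $H$ map the old slopes $(p_J)$ to the new slopes $(q_J)$. By Lemma 4 a step reverses the shapes. So let $H'$ be the same map for the shapes $-\xi_J$, and put $T=H'\circ H$. In each block we denote the two successive steps by $(p,q,u,\mu,r)$ and $(q,p',u',\mu',r')$. Thus

$$Q(u)=(p+u)(q-u),\qquad Q(-u')=(p'-u')(q+u').\tag{13}$$

A fixed point of $T$ will be called a *cycle*.

LEMMA 8: *For a cycle put $\theta_J=p_J/(p_J+q_J)$ and $\kappa=\sum_Jn_J\theta_J$. Then*

$$r=\frac\kappa{\kappa+\nu},\qquad r'=\frac{n-\kappa}{n-\kappa+\nu},\qquad \mu_J=\frac{\nu\theta_J}\kappa,\qquad \mu_J'=\frac{\nu(1-\theta_J)}{n-\kappa},$$

*and $1\le n_J\theta_J\le n_J-1$. If $\xi_J$ takes only two values, then $n_J\theta_J$ is the number of its negative entries.*

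*Proof:* Put $\beta=r/(1-r)$ and $\beta'=r'/(1-r')$. By (9), $\beta\mu_J=\theta_J$ and $\beta'\mu_J'=1-\theta_J$. Then (12) gives $\nu\beta=\kappa$ and $\nu\beta'=n-\kappa$, and the four formulas follow.

Fix a block and put $g=\theta(e-q\xi)$. Then $e-g=(1-\theta)(e+p\xi)$ and $\sum g_i=n_J\theta$. The vectors $\beta e+g$ and $\beta'e+e-g$ are positive multiples of $e-u\xi$ and $e+u'\xi$. By (7) and (13),

$$\sum_i\frac{g_i(1-g_i)}{\beta+g_i}=\sum_i\frac{g_i(1-g_i)}{\beta'+1-g_i}=0.\tag{14}$$

Taking linear combinations, we obtain, for every affine function $\ell$,

$$\sum_i\frac{g_i(1-g_i)\,\ell(g_i)}{(1-u\xi_i)(1+u'\xi_i)}=0.\tag{15}$$

Since $g\ne0$, the choice $\ell(a)=a$ shows that some $g_i\ge1$. Subtracting $\beta$ times the first sum in (14) from $\sum g_i$ gives

$$n_J\theta=\sum_i\frac{(1+\beta)g_i^2}{\beta+g_i}\ge1,$$

because all terms are nonnegative and a term with $g_i\ge1$ is at least 1. By symmetry, some $g_i\le0$ and $n_J(1-\theta)\ge1$.

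If $g$ takes two values, (15) forces them to be 0 and 1. The value 1 is taken where $\xi_i<0$. $\square$

The iterates of the method follow $T$ only up to vanishing errors. We must therefore prove convergence for perturbed orbits of $T$. We first dispose of the blocks for which $K$ is affine.

LEMMA 9: *Suppose $K$ is affine in a block. Then there are $p^*,q^*>0$ such that, in this block, $p=p^*$ implies $q=q^*$, and*

$$\frac{p'-p^*}{p'+q^*}=\rho\,\frac{p-p^*}{p+q^*},$$

*where $\rho\in(0,1)$ is a continuous function of the slopes of all blocks.*

*Proof:* As $Q(0)=1$, we can write $Q(a)=(p^*+a)(q^*-a)$ with $p^*,q^*>0$. Then (13) gives

$$\frac{q-q^*}{q+p^*}=-\frac{q^*-u}{p^*+u}\cdot\frac{p-p^*}{p+q^*},\qquad \frac{p'-p^*}{p'+q^*}=-\frac{p^*-u'}{q^*+u'}\cdot\frac{q-q^*}{q+p^*}.$$

Since $Q>0$ on $U$, we have $0<u<q^*$ and $0<u'<p^*$. The lemma follows. $\square$

The next lemma is the main point in the analysis of the plane search.

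LEMMA 10: *Let there be two blocks, and let $P=(p_B,p_N)$ differ from $T(P)$ in both coordinates. Then there is a closed subset $C$ of $(0,\infty)^2$ with*

$$T(C)\subset\operatorname{int}C,\qquad T(P)\in C,\qquad P\notin\operatorname{int}C.$$

*Proof:* Call a block *rising* if $p'>p$ and *falling* if $p'<p$. Take a second point $\tilde P$ and mark its data by tildes. We say that a block is *ahead* at stage 0, 1 or 2 if the corresponding inequality below holds.

| | stage 0 | stage 1 | stage 2 |
|---|---|---|---|
| rising | $\tilde p\ge p$ | $\tilde q\le q$ | $\tilde p'>p$ |
| falling | $\tilde p\le p'$ | $\tilde q>q$ | $\tilde p'<p'$ |

In a given block consider

$$\chi(a)=Q(a)-(\min(p,p')+a)(q-a),$$

which is concave by Lemma 3. By (13), a rising block has $\chi(u)=0<\chi(-u')$. So $\chi>0$ on $[-u',u)$, and $\chi(a)\le0$ for $a\ge u$. A falling block has $\chi(-u')=0<\chi(u)$. So $\chi>0$ on $(-u',u]$, and $\chi(a)\le0$ for $a\le-u'$.

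Suppose a block is ahead at one stage but not at the next. There are four cases. In each we use (13) and (8) for this block, and then (12) and Lemma 6 for the other block.

(a) *Rising, first step.* Here $\tilde p\ge p$ and $\tilde q>q$, so $\chi(\tilde u)>0$ and $\tilde u<u$. Hence $\tilde\mu<\mu$ and $\tilde r>r$. The other block has $\tilde p>p$ and $\tilde q<q$.

(b) *Rising, second step.* Here $\tilde q\le q$ and $\tilde p'\le p<p'$, so $\chi(-\tilde u')\le0$ and $\tilde u'>u'$. Hence $\tilde\mu'>\mu'$ and $\tilde r'<r'$. The other block has $\tilde q<q$ and $\tilde p'>p'$.

(c) *Falling, first step.* Here $\tilde p\le p'<p$ and $\tilde q\le q$, so $\chi(\tilde u)\le0$ and $\tilde u>u$. Hence $\tilde\mu>\mu$ and $\tilde r<r$. The other block has $\tilde p<p$ and $\tilde q>q$.

(d) *Falling, second step.* Here $\tilde q>q$ and $\tilde p'\ge p'$, so $\chi(-\tilde u')>0$ and $\tilde u'<u'$. Hence $\tilde\mu'<\mu'$ and $\tilde r'>r'$. The other block has $\tilde q>q$ and $\tilde p'<p'$.

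Comparison with the table gives the same conclusion in all four cases. If the other block is of the opposite type, it was not ahead at the earlier stage. If it is of the same type, it is ahead at the later stage.

So for opposite types the property "both blocks are ahead" passes from each stage to the next. For equal types the property "at least one block is ahead" does so. Let $C$ be the set of $\tilde P$ which have the relevant property at stage 0. The inequalities of stage 2 are the strict forms of those of stage 0, applied to $T(\tilde P)$. Hence $T(C)\subset\operatorname{int}C$. The other two assertions are read off from the table. $\square$

LEMMA 11: *Let the points $P^j$ lie in a compact set $Z$ of positive slopes, and let $P^{j+1}-T(P^j)\to0$. Then $P^j$ converges to a cycle.*

*Proof:* The set $\Omega$ of accumulation points satisfies $T(\Omega)\subset\Omega$. We first note:

$(*)$ If $C$ is closed, $T(C)\subset\operatorname{int}C$ and $\Omega$ meets $C$, then $\Omega\subset\operatorname{int}C$.

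Indeed, $\Omega$ then meets $\operatorname{int}C$, so $P^j\in C$ infinitely often. Since $T(C\cap Z)$ is a compact subset of $\operatorname{int}C$, the sequence eventually stays in $C$, and $\Omega\subset T(C\cap Z)$.

It suffices to show that $\Omega$ consists of cycles and that $Z$ contains only finitely many cycles. For then $P^{j+1}-P^j\to0$, and the sequence converges.

*One block.* By Lemma 7, $T$ is increasing. If $p\in\Omega$ and $T(p)\ne p$, then $C=[p,\infty)$ or $C=(0,p]$ contradicts $(*)$. The fixed points are isolated, since $T$ is analytic and, by Lemma 5, is not the identity.

*Two blocks, one with affine $K$.* Say this block is $N$. By Lemma 9, $p_N^j\to p^*$. So $p_B^j$ is a perturbed orbit of the map $a\mapsto T_B(a,p^*)$. This map is increasing by Lemmas 7 and 9. It is analytic and not the identity, so the preceding argument applies.

*Two blocks with strictly concave $K$.* By Lemma 10 and $(*)$, no point of $\Omega$ is moved by $T$ in both coordinates. Applying this to the sequence $H(P^j)$ and the shapes $-\xi_J$, we see that no point of $H(\Omega)$ is moved by $H\circ H'$ in both coordinates.

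Suppose that $T$ moves $P\in\Omega$ in just one coordinate, say $p_B$. By Lemma 7, the steps from $P$ and from $T(P)$ have different values of $q_B$ and of $r$. They have the same $p_N$, and hence different values of $u_N$. In block $N$ the strictly concave function $Q(a)-(p+a)(q-a)$ already vanishes at $u$ and $-u'$, so it has no further zero. Therefore the two steps also have different values of $q_N$. Thus $H\circ H'$ moves $H(P)$ in both coordinates, which is impossible. So $\Omega$ consists of cycles.

By Lemma 5 the cycles form a compact set. If it is infinite, choose among its nonisolated points one, $\bar P$, with largest coordinate $\bar p_B$. For $(p,q)$ near $(\bar p_B,\bar q_B)$, the function $Q(a)-(p+a)(q-a)$ of block $B$ has two simple zeros $u>0>-u'$. Both $u$ and $u'$ are analytic in $(p,q)$, with negative partial derivatives. Hence

$$r=\frac{1-u/q}{1+u/p},\qquad r'=\frac{1-u'/p}{1+u'/q}$$

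have positive partial derivatives. By Lemma 8 every cycle satisfies

$$\frac r{1-r}+\frac{r'}{1-r'}=\frac n\nu .$$

For cycles near $\bar P$ this determines $q_B$, and then $r$, as analytic functions of $p_B$. Since $\partial r/\partial p_N>0$ in Lemma 7, these cycles lie on the graph of an analytic function $p_N=F(p_B)$. Along this graph $T-\mathrm{id}$ is analytic and has a nonisolated zero, so it vanishes identically near $\bar P$. This contradicts the choice of $\bar P$. $\square$

## 5. STEP SIZES AND REDUCTIONS IN THE LONG RUN

We return to the method itself. Call $d_J$ *$\Lambda$-regular* if $d_J=a(e+p\xi)$, where $a\ne0$, $\xi$ is a shape and $1/\Lambda\le p\le\Lambda$. This representation is unique.

LEMMA 12: *For $\Lambda\ge\Lambda_0$ there are $t_\Lambda,c_\Lambda>0$ with the following property. If $t\le t_\Lambda$ and $d_J$ is $\Lambda$-regular, then the search does not terminate, $d_J^+$ is $\Lambda$-regular, and*

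$$a^+\ge c_\Lambda,\qquad c_\Lambda\le r\le\frac{1+\sigma}2,\qquad \|\xi^++\xi\|\le t/c_\Lambda .$$

*Proof:* The distance from $e$ to the line spanned by $d_J$ is bounded away from zero. So (4) excludes $w_J^+=0$ for small $t$.

Consider any sequence of such steps with $t\to0$. The numbers $\lambda=(1-\alpha_J)a$ are bounded, by (4). Pass to a subsequence on which $\xi,p,\lambda,r$ and $z_J^+$ converge. By Lemma 2 the limits satisfy the two equations of Lemma 4, with $z_J^+>0$ and $r\le\sigma$. Also $r>0$, because $e$ and $e+p\xi$ are independent. By Lemmas 4 and 5, $d_J^+$ tends to $\mu(e-q\xi)$ with $\mu>0$ and $1/\Lambda<q<\Lambda$. This proves all assertions but the last, and shows that $\xi^++\xi\to0$.

Finally, projecting (4) orthogonally to $e$ gives $a^+p^+\xi^+=(\lambda p/r)\xi+O(t)$. Since $a^+p^+$ is bounded away from zero, $\xi^+=-\xi+O(t)$. $\square$

We can now prove the main result. The index $k$ counts the iterations.

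THEOREM 1: *Let the problem be nondegenerate and $\nu>0$. Consider a nonterminating run of the line search, or a nonterminating run of the plane search in which neither $B$ nor $N$ flattens. Then there is a number $\kappa$, with $1\le\kappa\le n-1$ in the first case and $2\le\kappa\le n-2$ in the second, such that the gap ratios and step sizes satisfy*

$$r_k\to\frac\kappa{\kappa+\nu},\qquad \alpha_x^k,\ \alpha_s^k\to\frac{n+\nu}{\kappa+\nu}\qquad(k\text{ even}),$$

$$r_k\to\frac{n-\kappa}{n-\kappa+\nu},\qquad \alpha_x^k,\ \alpha_s^k\to\frac{n+\nu}{n-\kappa+\nu}\qquad(k\text{ odd}).$$

*The vectors $X^ks^k/t_k$ converge along the even and along the odd iterations. Moreover $\frac12(f_k-f_{k+2})\to\delta(\kappa)$, and*

$$\nu\ln\Big(1+\frac{2\nu}n\Big)\le\delta(\kappa)\le\frac\nu2\ln\Big[(1+\nu)\Big(1+\frac\nu{n-1}\Big)\Big].\tag{16}$$

*Proof:* By Lemma 1, $t_k\to0$. The single block of the line search cannot flatten. If it did, we would have $d\to(\nu/n)e$ and $h^+\to(1-\sigma)e$, against (5).

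So in both cases each block $J$ has a subsequence along which $z_J^k$ tends to a nonconstant positive vector. By (6) the average of this vector exceeds 1. Hence, for some fixed $\Lambda\ge\Lambda_0$, $d_J^k$ is $\Lambda$-regular at arbitrarily late iterations. By Lemma 12 it is so for all large $k$. Since $t_k$ decreases geometrically, the same lemma shows that $(-1)^k\xi_J^k$ converges to a shape $\xi_J$. We form $H,H'$ and $T$ with these shapes.

Let $P^k$ be the vector of slopes of $d^k$. By Lemmas 2, 4 and 12, every accumulation point of $(P^k,r_k,z^{k+1})$ along even $k$ is described by block steps with a common $r$. These satisfy (12), because $e^Tz^{k+1}=n+\nu$. The uniqueness in Lemma 7 gives $P^{k+1}-H(P^k)\to0$ along even $k$. The same holds with $H'$ along odd $k$. Thus $P^{2j+2}-T(P^{2j})\to0$, and by Lemma 11 the sequence $P^{2j}$ converges to a cycle.

With the data of this cycle we have $r_{2j}\to r$, $r_{2j+1}\to r'$, and

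$$z_J^{2j}\to e+\mu_J'(e+p_J\xi_J),\qquad z_J^{2j+1}\to e+\mu_J(e-q_J\xi_J).$$

Lemma 8 gives the values of $r,r'$ and the range of $\kappa$. Taking averages in (4), we find along even $k$

$$1-\alpha_J^k\to\frac{r(1+\mu_J)-1}{\mu_J'}=-\frac{n-\kappa}{\kappa+\nu}.$$

This limit does not depend on $J$. Odd $k$ are treated in the same way.

Finally $Xs/t=z+O(t)$, and by (3), $f=\nu\ln t-\sum\ln z_i+\text{const}+O(t)$. Hence $f_k-f_{k+2}\to-\nu\ln(rr')=2\delta(\kappa)$. The bounds (16) follow from

$$\delta(\kappa)=\frac\nu2\ln\Big(1+\frac{\nu(n+\nu)}{\kappa(n-\kappa)}\Big).\qquad\square$$

For the line search, $\xi$ is the limit along even iterations of the vector $Xs$, standardized to mean 0 and variance 1. When it has no large entries and $\nu/n$ is small, the rate is governed by its skewness.

COROLLARY: *For the line search in Theorem 1, let $\gamma=\langle\xi^3\rangle$ and suppose $\|\xi\|_\infty\le M$. Then, as $\nu/n\to0$,*

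$$\delta(\kappa)=\Big(2+\frac{\gamma^2}2+O\Big(\frac\nu n\Big)\Big)\frac{\nu^2}n,$$

*with an implied constant depending only on $M$.*

*Proof:* In the proof of Lemma 8 some $g_i\ge1$ and some $g_i\le0$, so $p,q\ge1/M$. The concave function $Q(a)-(p+a)(q-a)$ is nonnegative at 0, so $pq\le1$. Hence $p,q\le M$. Since $\mu=\mu'=\nu/n$, both $u$ and $u'$ are $O(\nu/n)$.

Now (15) shows that $1-pq$ and $p-q-pq\gamma$ are $O(\nu/n)$. Therefore

$$\frac{n^2}{\kappa(n-\kappa)}=\frac{(p+q)^2}{pq}=4+\gamma^2+O\Big(\frac\nu n\Big),$$

and we substitute this in the last formula for $\delta(\kappa)$. $\square$

## 6. COMPARISON OF THE TWO SEARCHES

It remains to see which values of $\kappa$ occur. Let $\bar z>0$ with $e^T\bar z=n+\nu$. We call $\bar z$ *generic* for a search if, on each of its blocks, $\bar z_J-e$ is nonconstant and has nonzero average.

LEMMA 13: *Let $\bar z$ be generic. Then every run from $w=tz$, with $(t,z)$ close enough to $(0,\bar z)$, satisfies the hypotheses of Theorem 1. Suppose in addition that each $\bar z_J$ has average greater than 1 and takes two values, the larger one $l_J$ times. Then $\kappa\to n-\sum_Jl_J$ as $(t,z)\to(0,\bar z)$.*

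*Proof:* For a fixed $\Lambda$, Lemma 12 applies to all blocks from the first iteration on. So the run does not terminate, and no block flattens.

The limit shapes differ from the initial ones by $O(t)$. Hence, as $(t,z)\to(0,\bar z)$, they tend to the shapes of the vectors $\bar z_J-e$. The limit cycles stay in a compact set. By the joint continuity in Lemma 7, their accumulation points are cycles for these shapes. The last assertion of Lemma 8 completes the proof. $\square$

If $2\le m\le n-2$, almost every $\bar z$ is generic for the plane search, and a single threshold for $t$ serves any compact set of generic vectors. So, among the feasible pairs with gap at most $\varepsilon$, the starting points excluded from Theorem 1 lie in a set whose relative volume tends to 0 with $\varepsilon$. We make no claim about the rate of the excluded runs. They include all runs of the plane search when $m=1$ or $m=n-1$.

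THEOREM 2: *Let the problem be nondegenerate, $\nu>0$ and $\varepsilon>0$.*

*(i) For each integer $l\in[1,n-1]$ there is a nonempty open set of starting points from which the line search has $|\kappa-l|<\varepsilon$. If $2\le m\le n-2$, the same holds for the plane search and each integer $l\in[2,n-2]$.*

*(ii) If $2\le m\le n-2$, there is a nonempty open set of starting points from which the limiting mean reduction exceeds $\delta(1)-\varepsilon$ for the line search, and is below $\delta(\lfloor n/2\rfloor)+\varepsilon$ for the plane search.*

*Proof:* For (i), apply Lemma 13 with $1\le l_J\le n_J-1$ and $\sum l_J=n-l$.

For (ii), put $l=\lfloor n/2\rfloor$. The blocks play symmetric roles, so assume $n_B\le n_N$. Then $1\le l-1<n_N$. Take the vector which equals 2 at one index of $B$, equals $1+\eta$ at $l-1$ indices of $N$, and equals 1 elsewhere. Scale it to have sum $\nu$, add $e$, and call the result $\bar z(\eta)$.

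The vector $\bar z(0)$ takes two values, the larger one once. By Lemma 13, the line search has $\kappa$ as close to $n-1$ as we wish for all $(t,z)$ in a neighbourhood of $(0,\bar z(0))$. Fix $\eta>0$ so small that $(0,\bar z(\eta))$ lies in the interior of this neighbourhood.

The vector $\bar z(\eta)$ takes two values on each of $B$ and $N$, with $l_B+l_N=l$. So near $(0,\bar z(\eta))$ the plane search has $\kappa$ as close to $n-l$ as we wish. Since $\delta(\kappa)=\delta(n-\kappa)$, (ii) follows. $\square$

Thus for the line search the upper bound in (16) is sharp on every nondegenerate problem, and so is the lower bound when $n$ is even. For $\nu=\sqrt n$ and $n\to\infty$ we have

$$\delta(1)\sim\tfrac14\sqrt n\,\ln n,\qquad \delta(\lfloor n/2\rfloor)\to2 .$$

From the starting points in (ii), the plane search therefore needs in the long run about $\frac18\sqrt n\ln n$ times as many iterations per digit as the line search. Yet from any given point it reduces the potential at least as much.

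*Remark:* The comparison can also favour the plane search. Take $\bar z>e$ constant on $B$ and on $N$, with different values, and raise one entry of each block slightly. The same proof gives reductions close to $\delta(m)$ for the line search and $\delta(2)$ for the plane search.

*Remark:* Nondegeneracy cannot be dropped from Theorem 1. Let $n\ge3$ and $\nu<n/2$, and minimize $x_3+\dots+x_n$ subject to $x_1+x_2=2$, $x\ge0$. At

$$x=(1+a,1-a,\rho,\dots,\rho),\qquad s=(\rho,\rho,1,\dots,1)$$

the potential is $\nu\ln\rho-\ln(1-a^2)$ plus a constant. The common step size $\tau/\sigma$ replaces $(a,\rho)$ by $((1-\tau)a,\ (1-\tau\nu/n)\rho)$.

Choose $a^2=\nu^2/(\nu^2+2n-4\nu)$. Then $1+1/|a|<n/\nu$, so the feasible steps are those with $|\tau-1|<1/|a|$. The derivative of the potential in $\tau$ has a quadratic numerator, with opposite signs at the two ends of this interval, and it vanishes at $\tau=2$. So the line search takes $\tau=2$ at every iteration. The gap ratio is constantly $1-2\nu/n$, whereas the only constant ratio allowed by Theorem 1 is $n/(n+2\nu)$.
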